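\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\renewcommand{\S}{\mathcal{S}}
\newcommand{\pareto}{\mathcal{P}}
\newcommand{\paretoh}{\widehat{\mathcal{P}}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\succe}{\succcurlyeq}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\depth}{\operatorname{depth}}
\newcommand{\algo}{\textsf{ScanningBandits}\xspace}

\title{Finding the Pareto Front of a Poset\\ from Duels on an Arbitrary Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

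\begin{document}
\maketitle

\begin{abstract}
We study the search for the Pareto front of a poset of $K$ arms when duels are allowed only along the edges of a given graph. Our only requirement on the graph is that every dominated arm has a neighbour that dominates it, without which the front cannot be identified. We show that on every such graph $\Ot(Kw^2)$ comparisons suffice, or $\Ot(Kw^2/\Delta^2)$ noisy duels with $\Delta$-decoys, where $w$ is the unknown width of the poset. The exponent of $w$ is optimal: some graphs require $Kw^{2-o(1)}/\Delta^2$ duels even when the front has at most two arms, whereas the cost on the complete graph is at most linear in $w$. When every edge joins comparable arms, a polynomial-time algorithm makes $O(K\log K)$ comparisons plus a constant number per edge incident to the front, whatever the width, and $\Omega(K\log K)$ comparisons are necessary.
\end{abstract}

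\section{Introduction}

\paragraph{Choosing the best films when most duels are unavailable.}
A recommender that meets a new user needs a short list of good items of different kinds. Audiffren and Ralaivola \cite{AR16,AR17} modelled this list as the Pareto front of a hidden partial order, to be learnt from noisy duels. For $K$ arms and a poset of width $w$, their bound is $\Ot(Kw/\Delta^2)$ duels, where $\Delta$ is the strength of the decoys and $\Ot$ hides logarithmic factors. Their algorithm compares each arm with a few pivots, so it needs every pair to be available. Yet a duel between two films requires someone who has seen both. Their experiment keeps 159 very popular films. In a full catalogue, many pairs have no common viewer.

\paragraph{Dueling bandits on posets, with forbidden duels.}
We therefore let the available duels form an arbitrary known graph. There are then two obstacles to comparing a pair of arms: the duel may be forbidden, and the arms may be incomparable. Each obstacle is well understood in isolation. Selection in posets is classical on the complete graph \cite{DKMRV}. Sorting a total order on an arbitrary graph was brought down to $O(K\log K)$ comparisons in 2026, after fifteen years at $\Ot(K^{3/2})$ \cite{HKK,KPS,BF26b,DM26}. When both obstacles are present, we know of no published subquadratic bound for finding the Pareto front on arbitrary graphs, even at constant width.

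\paragraph{Keys: Witnesses and Rankers.}
To discard an arm one must find a \emph{witness}, that is, a neighbour that dominates it. There may be a single witness among thousands of neighbours. Failed attempts do carry information: if $u$ does not dominate $c$, then it dominates nothing above $c$. An agent who knew a partition into $w$ chains, and who climbed each chain from the bottom, would thus fail at most $Kw$ times. The chains are unknown, and in general the available duels do not even determine them. We show that a random sample of solved arms can stand in for them. From $m$ solved arms, a \emph{ranker} learns to order the neighbours of a fresh arm so that a witness appears after $\Ot(Kw^2/m)$ attempts on average. Doubling $m$ then solves every arm.

\paragraph{Contributions.}
We determine the worst-case cost of the problem up to lower-order factors. On every graph that permits identification, our algorithm \algo returns the exact Pareto front with probability at least $1-\delta$, after an expected number of duels at most
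\[
O\!\left(\frac{Kw^2}{\Delta^2}\,\log^3 K\,\log\frac K\delta\right)
\]
(Theorems~\ref{thm:exact} and~\ref{thm:duels}). It does not need to know $w$, and it has a variant without decoys. Conversely, for all $3\le w\le\sqrt K$ there is a graph on which every algorithm needs
\[
\Omega\!\left(\frac{Kw^2}{\Delta^2}\,e^{-O(\sqrt{\log w})}\right)
\]
duels (Theorem~\ref{thm:width}). So forbidding duels preserves the near-linear dependence on the number of arms, and squares the dependence on the width. When every edge joins comparable arms, the width drops out. In that case, for fronts of bounded size, the number of exact comparisons needed is $\Theta(K\log K)$ (Theorems~\ref{thm:exact} and~\ref{thm:log}), against $\Theta(K)$ on the complete graph.

Section~\ref{sec:problem} defines the problem. Section~\ref{sec:contrib} gives the algorithm, its guarantees and the lower bounds. Section~\ref{sec:related} discusses earlier work and the ideas taken from it. The longer proofs are in the appendix.

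\section{Problem Statement: Dueling Bandits on Posets and Graphs}
\label{sec:problem}

\subsection{Reminders on Posets}

The arms form a poset $(\S,\succe)$ with $K\ge2$ elements. We write $u\succ c$, and say that $u$ \emph{dominates} $c$, if $u\succe c$ and $u\ne c$. A \emph{chain} is a set of pairwise comparable arms, and an \emph{antichain} is a set of pairwise incomparable arms.

\begin{definition}[Pareto front and width]
The Pareto front $\pareto$ is the set of arms that no arm dominates. The width $w$ is the largest size of an antichain.
\end{definition}

In particular $|\pareto|\le w$. By Dilworth's theorem \cite{Dil}, $\S$ can be partitioned into $w$ chains. Arms carry fixed indices, which we use to break ties.

\subsection{Dueling Bandits on a Graph}

The agent knows a simple undirected graph $G$ on $\S$, and may only compare adjacent arms. We write $\Gamma(c)$ for the set of neighbours of $c$, and $\vol(A)=\sum_{c\in A}|\Gamma(c)|$.

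\begin{definition}[Local front and adequate graph]
The local front $\pareto_G$ is the set of arms that no neighbour dominates. It contains $\pareto$. The graph is \emph{adequate} if $\pareto_G=\pareto$.
\end{definition}

Adequacy cannot be dispensed with. Keep only the relations carried by edges and take their transitive closure. The resulting poset agrees with $\S$ on every edge, and its Pareto front is $\pareto_G$.

\paragraph{Problem statement.}
The goal is to identify $\pareto_G$ with few duels. Our upper bounds hold for every graph and contain an additive term $\vol(\pareto_G)$. For an adequate graph the output is $\pareto$, and this term is at most $K|\pareto|\le Kw$.

\subsection{Poset Observability}

\paragraph{Exact comparisons.}
In the noiseless model, comparing two adjacent arms reveals whether they are comparable and, if so, which one dominates.

\paragraph{Partially observable posets.}
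In the model of \cite{AR16}, arm $u$ wins a duel against $c$ with probability $1/2+\gamma_{uc}$, independently of the past. The margins satisfy $\gamma_{cu}=-\gamma_{uc}$, and $\gamma_{uc}>0$ if and only if $u\succ c$. A duel between incomparable arms is thus a fair coin. Since positive margins can be arbitrarily small, one needs either an extra tool or a tolerance.

\paragraph{With decoys.}
We use the $\Delta$-decoys produced by the extension procedure of \cite{AR16}. Each arm $c$ has a degraded copy $c'$, with $\gamma_{uc'}\ge\Delta$ if $u\succe c$ and $\gamma_{uc'}=0$ otherwise. An edge $\{u,c\}$ allows the duels $(u,c)$, $(u,c')$ and $(c,u')$.

\paragraph{Without decoys.}
Given a tolerance $\ep>0$, let
\[
\pareto_G^\ep=\{c\in\S:\ \gamma_{uc}<\ep\text{ for all }u\in\Gamma(c)\}.
\]
The goal is then a set lying between $\pareto_G$ and $\pareto_G^\ep$. This set is exactly $\pareto$ if every dominated arm loses to some neighbour with margin at least $\ep$. For this variant only, we assume one half of strong stochastic transitivity \cite{YBKJ}.

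\begin{assumption}[Monotonicity]\label{ass:mono}
If $u\succ c\succ b$, then $\gamma_{ub}\ge\gamma_{uc}$.
\end{assumption}

\section{Contributions}
\label{sec:contrib}

\subsection{Tests and Records}

Let $I=\lceil\log_2K\rceil$. The algorithm accesses the poset through \emph{tests} $T_0,\dots,T_I$. Each is a fixed table that assigns a value $T_i(u,c)\in\{0,1\}$ to every ordered pair of adjacent arms. This lets us treat the three models at once.

\begin{definition}[Admissible tests]
The tests are admissible if:
\begin{enumerate}
\item[(T1)] $T_i(u,c)=1$ implies $u\succ c$;
\item[(T2)] if $i<I$, $T_i(u,c)=1$, $c\succe b$ and $u\in\Gamma(b)$, then $T_{i+1}(u,b)=1$.
\end{enumerate}
We set $F_i=\{c: T_i(u,c)=1\text{ for some }u\in\Gamma(c)\}$.
\end{definition}

The main example is $T_i(u,c)=\mathbf 1\{u\succ c\}$ for all $i$. Taking $b=c$ in (T2) shows that $F_0\subseteq\dots\subseteq F_I$.

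\begin{definition}[Records]
A \emph{record} is a triple $(L,N,r)$ with $N\subseteq L\subseteq\S$ and $r\in L\setminus N$. We call $L$ its list, $N$ its negative set and $r$ its witness. A family of records is \emph{$w$-orderable} if it can be split into $w$ sequences, possibly empty, so that the witness of a record never lies in the negative set of an earlier record of the same sequence.
\end{definition}

Deleting or repeating records preserves $w$-orderability. The next lemma is the only place where the upper bound uses the width.

\begin{lemma}\label{lem:orderable}
Let the tests be admissible and let $i<I$. For each $c\in F_i$, choose $L_c\subseteq\Gamma(c)$ and $r_c\in L_c$ with $T_i(r_c,c)=1$, and set $N_c=\{u\in L_c:T_{i+1}(u,c)=0\}$. Then the triples $(L_c,N_c,r_c)$ form a $w$-orderable family of records.
\end{lemma}

\begin{proof}
Partition $\S$ into $w$ chains and list each from the bottom up. If $b,c\in F_i$, $c\succe b$ and $r_c\in L_b$, then (T2) gives $r_c\notin N_b$. The case $b=c$ shows that the triples are records, and the case $c\succ b$ gives orderability.
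\end{proof}

\subsection{Rankers}

An \emph{item} is either a record or a \emph{blank}. A blank stands for an arm for which no witness was found, and its negative set is empty.

\begin{definition}[Ranker]
A ranker is trained on $m$ items. It can then order any set $L\subseteq\S$ without evaluating a test. Its \emph{loss} on a record $(L,N,r)$ is the position of the first element of $L\setminus N$ in its ordering of $L$. Its loss on a blank is $0$.

The ranker is \emph{$(w,\Lambda)$-accurate} if the following holds for all $1\le m<K$ and every distribution on items whose records form a $w$-orderable family: after training on $m$ independent draws, its expected loss on a fresh draw is at most $\Lambda/m$.
\end{definition}

\paragraph{The landmark ranker.}
A \emph{$d$-scheme} consists of $q$ sequences of indices of training items, for some $1\le q\le d$. The items it names are its \emph{landmarks}. Its \emph{size} is $q$ plus the total length of the sequences. In one sequence, the \emph{cover time} of an arm is the position of the first landmark whose negative set contains it, or $\infty$ if there is none.

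Given a set $L$, each sequence selects the $\lfloor d/q\rfloor$ arms of $L$ with the latest cover times, or all of $L$ if it is smaller. The union of these selections is the \emph{shortlist} of $L$, and has at most $d$ arms. The scheme \emph{fails} on a record $(L,N,r)$ if the shortlist of $L$ is contained in $N$. It never fails on a blank.

For each $d\in\{1,2,4,\dots,2^I\}$, the ranker picks a $d$-scheme of minimum size that fails on no training item, if one exists. To order $L$, it lists the shortlists by increasing $d$ and then the rest of $L$, skipping repetitions.

\begin{proposition}\label{prop:landmark}
For every $1\le w\le K$, the landmark ranker is $(w,\Lambda)$-accurate with
\[
\Lambda=4Kw+32\,(I+1)\,Kw^2\ln(K+1).
\]
\end{proposition}

\paragraph{The depth ranker.}
For $w=1$ there is a simpler and sharper rule. Form a digraph on $\S$ with an arc $r\to u$ for every training record $(L,N,r)$ and every $u\in N$. If it has a cycle, order every set by index. Otherwise, let the \emph{depth} of an arm be the length of a longest path ending at it. An arm $u\in L$ is \emph{exposed in $L$} if no other arm of $L$ has a path to $u$. To order $L$, the ranker lists the exposed arms by increasing depth, and then the others.

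\begin{proposition}\label{prop:depth}
The depth ranker is $(1,2K)$-accurate.
\end{proposition}

\subsection{\algo}

Training needs records, and a record whose list is an entire neighbourhood is too expensive. Algorithm~\ref{alg:main} therefore keeps an ordering $\sigma_i(c)$ of each neighbourhood, and records only a prefix that reaches the first witness. For an arm outside the sample, the length of this prefix is unknown. The algorithm ranks all prefixes of dyadic length and merges the results. The scores are chosen so that the new position of the first witness is at most a constant times the geometric mean of its old position and the ranker's loss.

\begin{algorithm}[t]
\caption{\algo}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Given} a graph $G$, tests $T_0,\dots,T_I$ and a ranker.
\STATE \textbf{Initialisation} For each arm $c$, let $\sigma_0(c)$ be any ordering of $\Gamma(c)$.
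\FOR{$i=0,\dots,I-1$}
\STATE Let $L_k(c)$ be the set of the first $\min(2^k,|\Gamma(c)|)$ arms of $\sigma_i(c)$, for $0\le k\le I$.
\STATE \textbf{Sample} Draw $2^i$ arms independently and uniformly from $\S$.
\FOR{each draw $c$}
\STATE Scan $\sigma_i(c)$ until an arm $r$ with $T_i(r,c)=1$ is met. If there is none, the item is a blank.
\STATE Otherwise let $\rho$ be the position of $r$, $L=L_{\lceil\log_2\rho\rceil}(c)$ and $N=\{u\in L:T_{i+1}(u,c)=0\}$. The item is $(L,N,r)$.
\ENDFOR
\STATE \textbf{Train} the ranker on these $2^i$ items.
\STATE \textbf{Merge} For every arm $c$ and every $0\le k\le I$, let the ranker order $L_k(c)$, and give the arm in position $j$ the score $j2^k$. Let $\sigma_{i+1}(c)$ list $\Gamma(c)$ by increasing smallest score.
\ENDFOR
\STATE \textbf{Final scan} For every arm $c$, scan $\sigma_I(c)$ until an arm $r$ with $T_I(r,c)=1$ is met.
\STATE \textbf{Return} the set $\paretoh$ of arms for which none is met.
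\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact comparisons]\label{thm:exact}
On every graph and every poset, \algo always returns $\pareto_G$, and finds a dominating neighbour for each other arm.
\begin{enumerate}
\item[(a)] With the landmark ranker, its expected number of comparisons is
\[
O\big(Kw^2\log^3K+\vol(\pareto_G)\big).
\]
In particular, on an adequate graph it finds $\pareto$ with $O(Kw^2\log^3K)$ expected comparisons.
\item[(b)] If every edge joins comparable arms, then with the depth ranker it runs in polynomial time and makes $O(K\log K+\vol(\pareto_G))$ expected comparisons, whatever the width.
\end{enumerate}
\end{theorem}

The theorem follows from the accuracy of the rankers and from the next proposition.

\begin{proposition}\label{prop:loop}
Let the tests be admissible for a poset of width $w$, and let the ranker be $(w,\Lambda)$-accurate. Then Algorithm~\ref{alg:main} returns $\S\setminus F_I$, and the expected number of test entries it evaluates is at most
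\[
6K+384\,I\Lambda+27\vol(\S\setminus F_0).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $T_i(u,c)=\mathbf 1\{u\succ c\}$, so that $\S\setminus F_i=\pareto_G$ for all $i$. Part (a) follows from Propositions~\ref{prop:landmark} and~\ref{prop:loop}. For (b), extend $\succe$ to a total order. Since every edge joins comparable arms, this changes no test entry. The tests are thus admissible for a poset of width $1$, and Propositions~\ref{prop:depth} and~\ref{prop:loop} apply. The depth ranker only computes reachability and longest paths in an acyclic digraph.
\end{proof}

\begin{theorem}[Noisy duels]\label{thm:duels}
Let $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] With $\Delta$-decoys, $\pareto_G$ can be found with probability at least $1-\delta$. The expected number of duels is at most $O(\log(K/\delta)/\Delta^2)$ times the corresponding bound of Theorem~\ref{thm:exact}.
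\item[(b)] Without decoys and under Assumption~\ref{ass:mono}, a set $\paretoh$ with $\pareto_G\subseteq\paretoh\subseteq\pareto_G^\ep$ can be found with probability at least $1-\delta$. The expected number of duels is
\[
O\!\left(\big(Kw^2\log^3K+\vol(\pareto_G^\ep)\big)\,\frac{\log^2K\,\log(K/\delta)}{\ep^2}\right).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Each test entry is computed from its own batch of duels when it is first needed, and is then stored. Equivalently, all the tables are drawn in advance, independently of the sampling of arms. There are at most $K^2(I+1)\le K^3$ entries.

By Hoeffding's inequality, $\lceil2g^{-2}\ln(K^6/\delta)\rceil$ duels yield an entry that equals $1$ if the margin is at least $\theta+g$ and $0$ if it is at most $\theta$, except with probability $\delta/K^6$. So all entries meet their specification except with probability $\delta/K^3$. This bad event adds at most $1$ to the expected number of entries computed. We now fix tables outside it.

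For (a), play $u$ against $c'$, with $\theta=0$ and $g=\Delta$. The tables are those of Theorem~\ref{thm:exact}.

For (b), let $g=\ep/(I+1)$ and $\theta_i=\ep-ig$. Compute $T_i(u,c)$ by playing $u$ against $c$, with $\theta=\theta_{i+1}$. If $T_i(u,c)=1$ then $\gamma_{uc}>\theta_{i+1}\ge0$, which gives (T1). If moreover $c\succe b$, then $\gamma_{ub}\ge\gamma_{uc}>\theta_{i+1}$, which gives (T2). Finally $\theta_0=\ep$, so
\[
\pareto_G\subseteq\S\setminus F_I\subseteq\S\setminus F_0\subseteq\pareto_G^\ep .
\]
Propositions~\ref{prop:landmark} and~\ref{prop:loop} conclude the proof.
\end{proof}

\subsection{The Price of Forbidden Duels}

On the complete graph, $2K|\pareto|$ exact comparisons suffice: one pass finds a maximal arm, a second pass removes the arms below it, and one repeats. A front of two arms is thus found with $O(K)$ comparisons, whatever the width. On other graphs, both the factor $w^2$ and one logarithmic factor are unavoidable.

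Call an algorithm \emph{$(G,w)$-correct} if it returns $\pareto$ with probability at least $9/10$ on every instance of width at most $w$ for which $G$ is adequate and $|\pareto|\le2$. It may be randomized and may know $w$.

\begin{theorem}\label{thm:width}
There are absolute constants $\kappa_0,\kappa_1>0$ with the following property. For all $3\le w\le\sqrt K$ there is a graph $G$ on $K$ arms such that, for every $\Delta\in(0,1/2)$, every $(G,w)$-correct algorithm with $\Delta$-decoys makes at least
\[
\kappa_0\,\frac{Kw^2}{\Delta^2}\,e^{-\kappa_1\sqrt{\ln w}}
\]
expected duels on one of these instances. This holds even if all positive margins are known to equal $\Delta$. For exact comparisons, the bound holds without the factor $1/\Delta^2$. If $K\ge w2^w$, the exponential factor can be removed.
\end{theorem}

Instances with equal positive margins satisfy Assumption~\ref{ass:mono}, so the bound also applies to the task of Theorem~\ref{thm:duels}(b) with $\ep=\Delta$. In the construction, each arm could belong to about $w$ of the chains, but two adjacent arms have only one possible chain in common. An edge is then useful with probability about $1/w^2$.

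\begin{theorem}\label{thm:log}
For all large $K$ there is a graph $G$ on $K$ arms on which every $(G,2)$-correct algorithm makes $\Omega(K\log K)$ expected exact comparisons in the worst case. This holds even if every edge is known to join comparable arms.
\end{theorem}

\section{Related Works}
\label{sec:related}

Dueling bandits are due to Yue et al.\ \cite{YBKJ}. The poset model and the use of decoys in it come from \cite{AR16,AR17}. Noiseless sorting and selection in posets were studied by Faigle and Tur\'an \cite{FT} and by Daskalakis et al.\ \cite{DKMRV}, who showed that finding the front takes $\Theta(Kw)$ comparisons. Fan et al.\ \cite{FZGW} recently studied the leading constant. All these works allow every pair to be compared.

Huang, Kannan and Khanna \cite{HKK} introduced generalized sorting, where the order is total and the graph contains the path through consecutive elements. Their bound $\Ot(K^{3/2})$ was improved for sparse graphs in \cite{KN}, and to $\Ot(K^{4/3})$ in \cite{BF26a}. Khanna, Putterman and Song \cite{KPS} and Mumey \cite{Mum} obtained $O(K\log^4K)$. Behnezhad and Ferrante \cite{BF26b} and Daliri and Mackey \cite{DM26} then obtained $O(K\log K)$. The near-linear algorithms first predict the directions of the edges with $\Ot(K)$ errors, and then repair the errors by following the promised path \cite{LRSZ}. This does not give Theorem~\ref{thm:exact}, even part (b): a prediction with $K$ errors can miss every witness, and we have no path to follow.

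The closest work on posets is that of Jiang, Wang, Zhang and Zhang \cite{JWZZ}. They assume that the edges generate the whole order, which is stronger than adequacy, and they recover the whole order. They use $\Ot(Kw)$ comparisons on complete bipartite graphs, $\Ot(Kw^2)$ on random graphs, and $\Ot(Kw+K^{3/2})$ on arbitrary graphs in which every edge joins comparable elements. They identify incomparable edges as the obstacle on general graphs.

Several of our tools are borrowed. The greedy choice of landmarks, the ranking by cover time and the union bound over short descriptions are used for total orders in \cite{BF26b,DM26}, which credit \cite{KPS,Mum}. The word ``landmark'' is from \cite{DM26}. These ideas are close to the container method of Kleitman and Winston \cite{KW} and to sample compression \cite{LW}. We apply them to $w$ unknown chains and at all scales simultaneously. The depth ranker is analysed by the leave-one-out argument of Haussler, Littlestone and Warmuth \cite{HLW}. The coloured graph behind Theorem~\ref{thm:width} is the construction of Ruzsa and Szemer\'edi \cite{RS}, built from Behrend's sets \cite{Beh}. To our knowledge, the depth ranker, the merging rule and the two lower bounds are new.

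\section{Conclusion}

On any graph that permits its identification, the Pareto front can be found with $\Ot(Kw^2/\Delta^2)$ duels, and the exponents of $K$, $w$ and $\Delta$ are optimal. Three questions remain open. The landmark ranker relies on exhaustive search, so the general result bounds duels and not running time. The exact power of $\log K$ is not determined when some edges join incomparable arms. Finally, we do not settle the question of \cite{JWZZ} on recovering the entire poset with $\Ot(Kw)$ comparisons: our algorithm only finds the front, and the instances of Theorem~\ref{thm:width} do not satisfy their assumption.

\begin{thebibliography}{99}\small

\bibitem{AR16} J.~Audiffren and L.~Ralaivola. Decoy bandits dueling on a poset. arXiv:1602.02706, 2016.

\bibitem{AR17} J.~Audiffren and L.~Ralaivola. Bandits dueling on partially ordered sets. In \emph{NIPS}, 2017.

\bibitem{BF26a} S.~Behnezhad and S.~Ferrante. Generalized sorting via four-cycles. arXiv:2611.06745, 2026.

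\bibitem{BF26b} S.~Behnezhad and S.~Ferrante. Optimal generalized sorting in polynomial time. arXiv:2612.27929, 2026.

\bibitem{Beh} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA}, 32, 1946.

\bibitem{DM26} M.~Daliri and L.~Mackey. Optimal generalized sorting. arXiv:2612.06291, 2026.

\bibitem{DKMRV} C.~Daskalakis, R.~M. Karp, E.~Mossel, S.~Riesenfeld and E.~Verbin. Sorting and selection in posets. \emph{SIAM J. Comput.}, 40(3), 2011.

\bibitem{Dil} R.~P. Dilworth. A decomposition theorem for partially ordered sets. \emph{Ann. of Math.}, 51, 1950.

\bibitem{FT} U.~Faigle and G.~Tur\'an. Sorting and recognition problems for ordered sets. \emph{SIAM J. Comput.}, 17(1), 1988.

\bibitem{FZGW} L.~Fan, J.~Zou, J.~Gao and J.~Wang. The randomized query complexity of finding minimal elements in bounded-width posets. arXiv:2608.26981, 2026.

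\bibitem{HLW} D.~Haussler, N.~Littlestone and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. and Comput.}, 115(2), 1994.

\bibitem{HKK} Z.~Huang, S.~Kannan and S.~Khanna. Algorithms for the generalized sorting problem. In \emph{FOCS}, 2011.

\bibitem{JWZZ} S.~H.-C. Jiang, W.~Wang, Y.~Zhang and Y.~Zhang. Algorithms for the generalized poset sorting problem. arXiv:2304.01623, 2023.

\bibitem{KPS} Khanna, Putterman and Song. Preprint on generalized sorting, 2026. Cited as described in \cite{BF26b,DM26}.

\bibitem{KW} D.~J. Kleitman and K.~J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.}, 41, 1982.

\bibitem{KN} W.~Kuszmaul and S.~Narayanan. Stochastic and worst-case generalized sorting revisited. In \emph{FOCS}, 2021.

\bibitem{LW} N.~Littlestone and M.~K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

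\bibitem{LRSZ} P.~Lu, X.~Ren, E.~Sun and Y.~Zhang. Generalized sorting with predictions. In \emph{SOSA}, 2021.

\bibitem{Mum} Mumey. Preprint on generalized sorting, 2026. Cited as described in \cite{DM26}.

\bibitem{RS} I.~Z. Ruzsa and E.~Szemer\'edi. Triple systems with no six points carrying three triangles. In \emph{Combinatorics (Keszthely, 1976)}, vol.~II, 1978.

\bibitem{YBKJ} Y.~Yue, J.~Broder, R.~Kleinberg and T.~Joachims. The $K$-armed dueling bandits problem. \emph{J. Comput. System Sci.}, 78(5), 2012.

\end{thebibliography}

\appendix
\section{Appendix: Extended Proofs}

\subsection*{Proof of Proposition~\ref{prop:landmark}}

Fix a power of two $d$ with $w\le d\le2^I$. Set $t=\lfloor d/w\rfloor\ge d/(2w)$ and $z=4Kw^2/d$.

\paragraph{A small scheme exists.}
Split the training records into $w$ sequences as in the definition of orderability. Treat each sequence separately, starting with no covered arm. Go through its records in order. When the negative set of a record contains at least $t$ uncovered arms, make the record a landmark and cover its negative set. Each sequence yields at most $K/t$ landmarks. We obtain a $d$-scheme with $q=w$, of size at most $w+2Kw^2/d$. This is at most $z$, since $d<2K$.

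Consider a training record $(L,N,r)$ just after its turn. At most $t-1$ arms of $N$ are uncovered, whether or not the record became a landmark. The witness $r$ is uncovered, because it lies neither in $N$ nor in an earlier negative set. The uncovered arms have strictly later cover times than the covered ones. So the selection that this sequence makes in $L$ either contains all uncovered arms of $L$, including $r$, or consists of $t$ uncovered arms. In both cases it contains an arm outside $N$.

The scheme therefore fails on no training item. Hence the ranker picks a $d$-scheme, and this scheme has size at most $z$.

\paragraph{The chosen scheme rarely fails.}
Let $f_d$ be the probability, given the training items, that the chosen scheme fails on a fresh draw. A scheme can be written as a word whose length is its size, using the letters $1,\dots,m$ and a symbol that ends each sequence. So at most $(m+2)^z$ schemes have size at most $z$.

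Suppose that $m\ge2z$. Fix one such word and condition on the items it names. Its shortlists are then determined, and at least $m/2$ other training items remain independent. If its failure probability exceeds $x$, the probability that it fails on none of them is at most $e^{-xm/2}$. A union bound gives $\proba(f_d>x)\le(m+2)^ze^{-xm/2}$. Integrating the minimum of this bound and $1$,
\[
\Esp f_d\le\frac{2\,(z\ln(m+2)+1)}{m}\le\frac{4z\ln(m+2)}{m}\le\frac{16Kw^2\ln(K+1)}{dm}.
\]
If $m<2z$, the last expression exceeds $1$, so it bounds $\Esp f_d$ in this case too.

\paragraph{Summing over the scales.}
Let $d_0<2w$ be the least power of two that is at least $w$. The loss on a fresh item is at most
\[
2d_0+\sum_{d=d_0,2d_0,\dots,2^I}2d\cdot\mathbf 1\{\text{the chosen $d$-scheme fails on it}\}.
\]
Indeed, if $D\ge d_0$ is the first scale that does not fail, then the loss is at most $1+2+4+\dots+D<2D$, while the expression is at least $2D$. If all these scales fail, the expression exceeds $K$. Taking expectations, the loss is at most $4w+32(I+1)Kw^2\ln(K+1)/m$ on average. This is at most $\Lambda/m$ because $m<K$. \qed

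\subsection*{Proof of Proposition~\ref{prop:depth}}

Fix $m+1\le K$ items whose records are $1$-orderable. Let $H$ be the digraph built from all of them. We label each arc by the index of the item that created it, and keep parallel arcs. Let $H_j$ be $H$ without the arcs labelled $j$.

The digraph $H$ is acyclic. Indeed, if an arc labelled $j$ is followed by an arc labelled $j'$, then the witness of $j'$ lies in the negative set of $j$. So $j$ comes strictly after $j'$ in the sequence given by orderability, and this cannot hold all around a cycle.

Let item $j$ be a record $(L,N,r)$, and train the ranker on the other $m$ items. Let $B_j\subseteq N$ be the set of arms placed before the first element of $L\setminus N$. The loss is $1+|B_j|$.

In $H_j$, some arm $u$ exposed in $L$ has a path to $r$, possibly of length zero. We have $u\notin N$, since otherwise the arc $r\to u$ would close a cycle in $H$. Also $\depth_{H_j}(u)\le\depth_{H_j}(r)$. Every $y\in B_j$ is placed before $u$. It is therefore exposed in $L$, and
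\[
\depth_{H_j}(y)\le\depth_{H_j}(r)\le\depth_H(r)<\depth_H(y),
\]
where the last inequality uses the arc $r\to y$.

For every arm $y$, fix a longest path $\pi_y$ of $H$ ending at $y$, independently of $j$. If $y\in B_j$, the display shows that $\pi_y$ contains an arc labelled $j$. The last such arc ends at some $y'\in N\subseteq L$, and the rest of $\pi_y$ is a path of $H_j$ from $y'$ to $y$. Since $y$ is exposed, $y'=y$. Thus $j$ is the label of the final arc of $\pi_y$.

It follows that the sets $B_j$ are pairwise disjoint. The $m+1$ leave-one-out losses therefore sum to at most $(m+1)+K\le2K$. For independent draws they all have the same expectation, which is at most $2K/(m+1)$. \qed

\subsection*{Proof of Proposition~\ref{prop:loop}}

Each $\sigma_i(c)$ is an ordering of all of $\Gamma(c)$, since $L_I(c)=\Gamma(c)$. So the final scan returns $\S\setminus F_I$.

Let $V=\vol(\S\setminus F_0)$. For $c\in F_i$, let $\rho_i(c)$ be the position in $\sigma_i(c)$ of the first $u$ with $T_i(u,c)=1$. For $c\notin F_i$, let $\rho_i(c)=0$.

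\paragraph{One stage.}
Condition on the history before stage $i<I$. Every arm $c$ then determines the item it would produce if it were drawn. By Lemma~\ref{lem:orderable}, the records among these items are $w$-orderable. Let $\ell_i(c)$ be the loss, on the item of $c$, of the ranker trained at stage $i$. Since $2^i<K$, accuracy gives
\begin{equation}\label{eq:loss}
\Esp\Big[\frac1K\sum_{c\in\S}\ell_i(c)\Big]\le\frac{\Lambda}{2^i}.
\end{equation}

In the merge for one arm, the number of pairs $(k,j)$ with score at most $B$ is at most
\[
\sum_{k\ge0}\min\big(2^k,\,B/2^k\big)\le4\sqrt B ,
\]
as one sees by splitting the sum at $2^k=\sqrt B$. Let $c\in F_i$ and $k=\lceil\log_2\rho_i(c)\rceil$. The arm $u$ in position $\ell_i(c)$ of the ranked set $L_k(c)$ satisfies $T_{i+1}(u,c)=1$. Its score is at most $2\rho_i(c)\ell_i(c)$. Hence
\begin{equation}\label{eq:contract}
\rho_{i+1}(c)\le\sqrt{32\,\rho_i(c)\,\ell_i(c)}\le\tfrac14\rho_i(c)+32\,\ell_i(c).
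\end{equation}
If $c\notin F_i$, then $c\notin F_0$, and we use $\rho_{i+1}(c)\le|\Gamma(c)|$.

\paragraph{All stages.}
Set $y_i=(2^i/K)\,\Esp\sum_c\rho_i(c)$. Then $y_0\le K$, and \eqref{eq:loss} and \eqref{eq:contract} give
\[
y_{i+1}\le\tfrac12y_i+64\Lambda+2^{i+1}V/K.
\]
Let $Y=\sum_{i=0}^Iy_i$. Summing and using $2^I<2K$, we get $Y\le K+Y/2+64I\Lambda+4V$, that is,
\[
Y\le2K+128\,I\Lambda+8V.
\]
At stage $i$, a draw $c\in F_i$ costs at most $3\rho_i(c)$ evaluations, and any other draw costs $|\Gamma(c)|$. The stage therefore costs at most $3y_i+2^iV/K$ in expectation. The final scan costs at most $y_I+V$, since $K\le2^I$. The total is at most $3Y+3V$, which gives the stated bound. \qed

\subsection*{Proof of Theorem~\ref{thm:width}}

We use a standard change of measure.

\begin{lemma}\label{lem:change}
Run an algorithm in two experiments, with laws $\proba$ and $\proba'$. Suppose that they differ only at $M$ duels or fewer, each designated before its outcome is seen. Suppose that these duels are fair under $\proba'$, and have margins in $[-\Delta,\Delta]$ under $\proba$. Then $\proba(A)^2\le e^{4\Delta^2M}\,\proba'(A)$ for every event $A$.
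\end{lemma}

\begin{proof}
The likelihood ratio $Z$ is a product of $M$ factors, after padding with factors equal to $1$. Under $\proba'$, each factor has conditional second moment at most $1+4\Delta^2$ given the past. So $\Esp'Z^2\le e^{4\Delta^2M}$. Apply the Cauchy--Schwarz inequality to $\proba(A)=\Esp'[Z\mathbf 1_A]$.
\end{proof}

\paragraph{Templates.}
A \emph{$(q,s)$-template} is an $s$-regular simple bipartite graph whose edges are coloured with $q$ colours, subject to two conditions. The $s$ edges at a vertex have distinct colours, which form its \emph{palette}. The palettes of two adjacent vertices share only the colour of the edge between them. We need a template with $q\le w-1$ whose number $v$ of vertices satisfies $vs<K$.

Behrend's theorem \cite{Beh} states that $\{1,\dots,M\}$ has a subset of size at least $Me^{-\kappa\sqrt{\ln M}}$ in which $x+y=2z$ implies $x=y=z$, where $\kappa$ is an absolute constant. Let $q=w-1$, let $\Sigma$ be such a set for $M=\lfloor q/2\rfloor$, and let $s=|\Sigma|$. The implication also holds modulo $q$, because $|x+y-2z|<q$.

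Take a copy of $\mathbb Z_q$ on each side. For $z\in\Sigma$, join the left vertex $a$ to the right vertex $a+2z$, with colour $a+z$. A left vertex $a$ has palette $a+\Sigma$, and a right vertex $b$ has palette $b-\Sigma$. If $b=a+2z$ and $a+x=b-y$ with $x,y\in\Sigma$, then $x+y=2z$, so $x=z$. This is a template with $vs\le q^2<K$ and $s\ge(w/4)e^{-\kappa\sqrt{\ln w}}$.

If $K\ge w2^w$, take instead $s=\lfloor w/2\rfloor$ and $q=2s-1$. Each side consists of the $s$-subsets of $\{1,\dots,q\}$. Two sets are joined when they share exactly one element, which is the colour of the edge. Each set is its own palette, and $vs\le2^ww/2<K$.

It remains to prove a lower bound $\Omega(Ks^2/\Delta^2)$ from any such template.

\paragraph{The graph and the instances.}
Take $\lfloor(K-1)/(vs)\rfloor$ disjoint copies of the template, all with the same colours. Replace each vertex by a group of $s$ arms, and each edge by a complete bipartite graph between the two groups. Call the arms on the left \emph{columns} and those on the right \emph{rows}. There are $n\ge(K-1)/4$ of each. Add an arm $\top$ adjacent to all rows. Complete to $K$ arms with fillers adjacent only to $\top$. This is $G$.

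For each group independently, choose a uniformly random bijection from its arms to its palette. Let $\omega$ be the resulting colouring of the rows and columns. Each colour class forms a chain, with its rows above its columns, and arms of different colours are incomparable. The fillers go at the bottom of one chain, and $\top$ dominates all other arms. All positive margins, including those against decoys, equal $\Delta$.

By the palette condition, each column $c$ has exactly one adjacent row of its own colour, and each row has exactly one adjacent column of its own colour. Write $e_c$ for this edge at $c$, and call it \emph{useful}. The useful edges form a matching, and every duel on any other row--column edge is fair. The instance has width at most $q$, and $\pareto=\pareto_G=\{\top\}$.

For a column $c$, let $\omega^c$ be the instance obtained by making $c$ incomparable with all other arms. It has width at most $w$, and $\pareto=\pareto_G=\{\top,c\}$. Only the duels on $e_c$ distinguish it from $\omega$.

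\paragraph{Many useful edges must be played often.}
Let $t=\lfloor1/(64\Delta^2)\rfloor$. A row--column edge becomes \emph{heavy} when the algorithm requests a $(t+1)$-th duel on it, counting duels with decoys.

Fix $\omega$ and $c$. Let $A$ be the event that the algorithm stops, leaves $c$ out of its output, and has not made $e_c$ heavy. Modify the experiment $\omega$ by making the first $t$ duels on $e_c$ fair. The probability of $A$ is then the same as under $\omega^c$, so it is at most $1/10$. Lemma~\ref{lem:change} gives $\proba_\omega(A)\le(e^{1/16}/10)^{1/2}<1/3$. Since the algorithm is correct on $\omega$, the edge $e_c$ becomes heavy with probability at least $9/10-1/3>1/2$.

The number of useful heavy edges is at most $n$ and has mean at least $n/2$. So it is at least $h=\lceil n/4\rceil$ with probability at least $1/3$. Let $C$ be the largest expected number of duels over the instances $\omega$, which we may assume finite, and let $Q=\lfloor6C/(t+1)\rfloor$. By Markov's inequality, there are at most $Q$ heavy edges with probability at least $5/6$. Hence the event
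\[
\mathcal E=\{\text{at least $h$ of the first $Q$ heavy edges are useful}\}
\]
satisfies $\proba(\mathcal E)\ge1/6$, where $\proba$ now includes the draw of $\omega$.

\paragraph{Useful edges are hard to hit.}
Let $\proba'$ be the experiment in which the first $t$ duels on every row--column edge are fair, and all other duels follow $\omega$. It differs from $\proba$ at no more than $tn$ duels. Lemma~\ref{lem:change} gives
\begin{equation}\label{eq:hybrid}
1/36\le e^{n/16}\,\proba'(\mathcal E)\le e^{h/4}\,\proba'(\mathcal E).
\end{equation}

Generate the outcomes of duels from independent uniform variables. Fix these variables and the algorithm's random seed. Under $\proba'$, the run then depends on $\omega$ only through one bit per heavy edge, which says whether that edge is useful. The $j$-th heavy edge is determined by the first $j-1$ bits. So the positions of the first $h$ useful edges among the heavy ones determine which edges they are. On $\mathcal E$, there are at most $\binom Qh$ choices for these positions.

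Now fix $h$ distinct edges. They can all be useful only if they form a matching, and their usefulness then prescribes the colours of $2h$ arms. In one group, $k$ prescribed colours have probability at most $(s-k)!/s!\le(s!)^{-k/s}\le(e/s)^k$. The groups are independent, so
\[
\proba'(\mathcal E)\le\binom Qh\Big(\frac es\Big)^{2h}\le\Big(\frac{e^3Q}{hs^2}\Big)^h.
\]
With \eqref{eq:hybrid} this yields $Q\ge hs^2/(36e^{13/4})$. Since $t+1\ge1/(64\Delta^2)$,
\[
C\ge Q(t+1)/6=\Omega(Ks^2/\Delta^2).
\]
For exact comparisons, run the same argument with $t=0$. An edge is then heavy as soon as it is queried, the answer is determined by its usefulness bit, and no change of measure is needed. \qed

\subsection*{Proof of Theorem~\ref{thm:log}}

\paragraph{The graph and the instances.}
Let $h=\lfloor(\log_2K)/4\rfloor$. Take $2h$ groups of $\lfloor K/(4h)\rfloor$ rows each. For large $K$, the number $n$ of rows lies between $K/4$ and $K/2$. For each choice of $h$ groups, create a column adjacent to the $n/2$ rows of these groups. There are at most $4^h\le\sqrt K$ columns. Add an arm $\top$ adjacent to all rows, and complete with fillers adjacent only to $\top$.

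Order the rows uniformly at random as $r_1\succ\dots\succ r_n$. The \emph{rank} of a column $c$ is the least $k$ with $r_k\in\Gamma(c)$. Place the columns of rank $k$ between $r_k$ and $r_{k+1}$. Put $\top$ at the top and the fillers at the bottom. This is a total order with $\pareto_G=\{\top\}$. A \emph{hit of rank $k$} is a comparison between $r_k$ and a column of rank $k$. Hits are the only comparisons in which a row beats a column.

\paragraph{A hit of large rank is needed.}
The rows $r_1,\dots,r_h$ meet at most $h$ groups, so some column $c$ has rank $k>h$. Move $c$ above all other arms except $\top$, and make it incomparable with $\top$. The new instance has width $2$, all its edges join comparable arms, and $\pareto=\pareto_G=\{\top,c\}$. Only the answer on $\{r_k,c\}$ has changed. A correct algorithm must therefore query this edge with probability at least $8/10$ on the original instance.

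Let $C$ be the largest expected number of comparisons over the total orders above, and let $Q=\lfloor2C\rfloor$. By Markov's inequality, the first $Q$ comparisons contain a hit of rank greater than $h$ with probability at least $3/10$.

\paragraph{Ranks grow slowly.}
Fix the algorithm's random seed. Call a hit \emph{new} if its rank exceeds the ranks of all earlier hits. Fix times $t_1<\dots<t_p\le Q$ and ranks $0=k_0<k_1<\dots<k_p$, and set $g_j=k_j-k_{j-1}$. Consider the event that the first $p$ new hits have these times and ranks.

On this event, every hit before time $t_j$ has rank at most $k_{j-1}$. So all earlier answers can be computed from $r_1,\dots,r_{k_{j-1}}$: a row beats a column exactly when it is the first row of this list adjacent to the column. The pair $(r,c)$ compared at time $t_j$ is therefore given by a fixed function of $r_1,\dots,r_{k_{j-1}}$.

The event requires that $r_1,\dots,r_{k_j-1}$ avoid $\Gamma(c)$ and that $r_{k_j}=r$. As long as the rows drawn so far avoid $\Gamma(c)$, its $n/2$ rows all remain available. The next row then avoids $\Gamma(c)$ with probability at most $1/2$, and equals $r$ with probability at most $2/n$. Given $r_1,\dots,r_{k_{j-1}}$, the $j$-th requirement thus has probability at most $(4/n)2^{-g_j}$. By successive conditioning, the event has probability at most $\prod_{j=1}^p(4/n)2^{-g_j}$.

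We sum over all choices with $k_p>h$, using $1\le(3/4)^h\prod_j(4/3)^{g_j}$. This gives
\[
\frac3{10}\le\Big(\frac34\Big)^h\sum_{p\ge0}\binom Qp\Big(\frac4n\sum_{g\ge1}\Big(\frac23\Big)^g\Big)^p
=\Big(\frac34\Big)^h\Big(1+\frac8n\Big)^Q .
\]
Hence $2C\ge Q\ge\frac n8\big(h\ln\frac43-\ln\frac{10}3\big)=\Omega(K\log K)$. \qed

\end{document}
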